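# Lossy Simulation of Binary First-Order Markovian Protocols Costs More than Shannon's Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary first-order Markovian protocols can be simulated exactly over binary symmetric channels at the Shannon capacity. We ask whether this equivalence with one-way communication survives when each party may get a fraction $D$ of its counterpart's transmissions wrong. Let $R(D)$ be the least number of channel uses per transcript bit, multiplied by the Shannon capacity, that guarantees expected distortion $D$ for every such protocol when shared randomness is available. For non-interactive protocols this quantity is $1-h(D)$.

We prove that $R(D)$ does not depend on the crossover probability, and that it is strictly larger than $1-h(D)$ for every $0<D<1/2$. We also determine its behavior at both ends of this range. As $D\to0$, we have $R(D)=1-(\frac12+o(1))h(D)$, so half of the one-way saving is retained. As $\delta\to0$, we have $R(\frac12-\delta)=\Theta(\delta^{4/3}\log^{1/3}(1/\delta))$, whereas the one-way cost is $\Theta(\delta^2)$. Finally, we show that for Markovian protocols of any fixed order greater than one, the latter cost is $\Theta(\delta)$.

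## I. Introduction

Let Alice and Bob hold the two halves of an interactive protocol with transcript $A_1,B_1,\dots,A_n,B_n$, where
$$A_i=f_i(B^{i-1}),\qquad B_i=g_i(A^i).\tag{1}$$
Only Alice knows $\mathbf f=(f_i)$, and only Bob knows $\mathbf g=(g_i)$. Each of them can reach the other through a binary symmetric channel BSC($\varepsilon$), with $0\le\varepsilon<1/2$. Its capacity is $C(\varepsilon)=1-h(\varepsilon)$, where $h$ is the binary entropy function and $\log$ is to base two.

Schulman [4] showed that $O(n)$ channel uses suffice to recover the transcript. Kol and Raz [5] and Haeupler [6] studied the best rate as $\varepsilon\to0$. Ben-Yishai, Shayevitz and Kim [2] introduced first-order Markovian protocols, in which every bit is a function of the preceding one. They proved in [1] that $(2n+o(n))/C(\varepsilon)$ channel uses suffice for these protocols, just as for the exchange of two $n$-bit messages. This was extended to all two-state protocols in [3].

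With fewer channel uses, errors are unavoidable. For an exchange of messages the tradeoff is given by Shannon's rate-distortion function [7]: a bit error rate $D$ reduces the cost by the factor $1-h(D)$. For general protocols over a noiseless channel, nothing is better than stopping the conversation early, as we show in Section VI. It is natural to ask where the protocols of [1] lie between these extremes.

To our knowledge this question has not been considered. Kaspi [8] and Ma and Ishwar [9] studied interactive lossy coding for memoryless sources with per-letter distortion measures. In our problem the guarantee is worst-case, and a single transcript bit may depend on arbitrarily many transmission functions. Dagan, Filmus, Hatami and Li [10] showed that allowing error $D$ lowers the information complexity of a fixed nontrivial function by between $\Omega(h(D))$ and $O(h(\sqrt D))$, and that of AND by $\Theta(h(D))$. Here the function grows with $n$, and we seek the leading constant.

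We show that the equivalence found in [1] fails at every distortion $0<D<1/2$, and we determine the extent of the failure as $D\to0$ and as $D\to1/2$. The cause is the presence of *stuck* transmission functions, which ignore their input. An exact simulation need not locate most of them. In a lossy simulation, an error made by one party either returns to it or is absorbed by a stuck function of its counterpart, and the party cannot tell which.

## II. Markovian Protocols under a Distortion Constraint

A binary first-order Markovian protocol has the form
$$A_i=f_i(B_{i-1}),\qquad B_i=g_i(A_i),\qquad B_0=0.$$
A *scheme* uses the two channels $\tilde n$ times in total, in a predetermined order of speakers. Bob then outputs $\hat A^n$ and Alice outputs $\hat B^n$. Unlike [1], we allow shared randomness that is independent of the protocol. Private coins are regarded as part of it.

The *distortion* of a scheme is
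$$\max_{\mathbf f,\mathbf g}\ \max\Big\{\frac1n\sum_i\Pr(\hat A_i\ne A_i),\ \frac1n\sum_i\Pr(\hat B_i\ne B_i)\Big\},$$
and its *cost* is $\tilde nC(\varepsilon)/2n$. Let $R(D)$ be the infimum of the upper limit of the cost as $n\to\infty$, over sequences of schemes with distortion at most $D+o(1)$. We show in Section III that $R(D)$ is the same for all $\varepsilon\in[0,1/2)$, with or without noiseless feedback. For non-interactive protocols the same definition gives $1-h(D)$.

**Theorem 1.** For every $0<D<1/2$,
$$\Big(1+\frac{D}{2(1-D)}\Big)\big(1-h(D)\big)\ \le\ R(D)\ \le\ 1-h\Big(\frac{1-\sqrt{1-2D}}2\Big).$$

**Theorem 2.** As $D\to0$,
$$R(D)=1-\tfrac12D\log\tfrac1D+O\big(D\log\log\tfrac1D\big).$$

**Theorem 3.** As $\delta\to0$,
$$R\big(\tfrac12-\delta\big)=\Theta\big(\delta^{4/3}\log^{1/3}\tfrac1\delta\big).$$

By Theorem 2, at rates just above capacity the best bit error rate is asymptotically twice the one-way value. By Theorem 3, the ratio $R(D)/(1-h(D))$ is unbounded. We do not determine the exact value of $R(D)$ at a fixed $D\in(0,1/2)$.

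## III. Building Blocks for the Schemes and the Converses

We write the transcript as $T_1,\dots,T_{2n}$, with $T_0=0$ and
$$T_t=\phi_t(T_{t-1})=\sigma_tT_{t-1}\oplus c_t.$$
Following [1], we call $\phi_t$ *stuck* if $\sigma_t=0$ and *additive* if $\sigma_t=1$. Since $T_0$ is fixed, the schemes treat $\phi_1$ as stuck. The owner of $\phi_t$ is the *speaker* at time $t$, and the other party is the *listener*. If $s(t)$ is the last stuck index not exceeding $t$, then
$$T_t=c_{s(t)}\oplus\dots\oplus c_t.\tag{2}$$

Let $\chi(x)=(-1)^x$. The *correlation* of an estimate $\hat T$ with a bit $T$ is $\mathbb E\chi(\hat T\oplus T)=1-2\Pr(\hat T\ne T)$. We use the notation $C(x)=1-h(x)$ throughout, together with the expansion
$$C\Big(\frac{1-\theta}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}\le\theta^2,\qquad 0\le\theta\le1.\tag{3}$$

### A. Pointer Jumping

The following is the prediction step of [1].

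**Lemma 1.** Both parties can learn the composition of $\ell$ consecutive transmission functions by exchanging $2\lceil\log(\ell+1)\rceil+2$ noiseless bits in a fixed order.

*Proof.* Each party announces the position of its last stuck function among the $\ell$, or zero if there is none. Let $s$ be the larger position. Each party then announces the parity of its own $c_l$ with $l\ge s$. Let $c$ be the sum of the two parities. The composition is the constant $c$ if $s>0$, and is $y\mapsto y\oplus c$ otherwise. ∎

### B. Vertical Coding with Mixed Channels

In a *mixed scheme*, the $j$th channel use is a BSC($\varepsilon_j$), with $\varepsilon_j\in[0,1/2)$ fixed in advance, and both parties see every output. Its cost is $\sum_jC(\varepsilon_j)/2n$.

The next lemma combines the vertical blocks of [1] with the reverse Shannon theorem of [11]. See [12] for a related constant-factor simulation of general noisy interaction.

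**Lemma 2.** Suppose that a mixed scheme for Markovian protocols with $n_0$ rounds has cost $r$ and distortion at most $D$. Then for every $\varepsilon\in[0,1/2)$,
$$R(D)\le r+O\big(\log(2n_0)/n_0\big),$$
with an absolute implied constant.

*Proof.* Pad a long protocol to $k$ blocks of $n_0$ rounds, and apply Lemma 1 to all blocks in parallel. Both parties now know the bit preceding each block. Alice substitutes this bit into the first function of the block, so that each block becomes a separate Markovian protocol.

Run $k$ copies of the mixed scheme side by side. Step $j$ requires passing a word $x\in\{0,1\}^k$, known to one party, through BSC($\varepsilon_j$) with feedback. Fix $\eta>0$, and let the parties share a fresh list of $\lceil2^{k(C(\varepsilon_j)+\eta)}\rceil$ independent uniform words. The sender draws $w\sim\mathrm{Bin}(k,\varepsilon_j)$ and sends the index of the first word at Hamming distance $w$ from $x$.

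With an infinite list, this word would have exactly the law of the channel output. Each word qualifies with probability at least $2^{-kC(w/k)}/(k+1)$. Hence the finite list suffices with probability $1-o(1)$ as $k\to\infty$, uniformly in $x$. Both parties know the chosen word, which provides the feedback.

The number of messages does not depend on $k$, and each message has length linear in $k$. They can therefore all be sent over BSC($\varepsilon$) at rate $C(\varepsilon)-\eta$ with total error probability $o(1)$. Let $k\to\infty$ and then $\eta\to0$. ∎

Any scheme over a BSC, with or without feedback, is a mixed scheme. Applying Lemma 2 along a sequence of such schemes and diagonalizing shows that $R(D)$ depends neither on $\varepsilon$ nor on feedback.

### C. An Information Bound

In all the converses we draw $\mathbf f$ and $\mathbf g$ independently at random. Let $\Pi$ consist of the shared randomness and all channel outputs. Alice's estimate is a function of $(\mathbf f,\Pi)$, and Bob's is a function of $(\mathbf g,\Pi)$. We use the standard rectangle property, as in [13].

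**Lemma 3.** For a mixed scheme of cost $r$, the inputs $\mathbf f$ and $\mathbf g$ are independent given $\Pi$, and
$$\mathcal I:=I(\mathbf f;\Pi)+I(\mathbf g;\Pi)\le2nr.$$

*Proof.* Given the shared randomness, the likelihood of an output sequence is a function of $\mathbf f$ times a function of $\mathbf g$. This gives the conditional independence, and hence $\mathcal I=I(\mathbf f,\mathbf g;\Pi)$. In the chain rule for this quantity, the $j$th output contributes at most $C(\varepsilon_j)$. ∎

For a bit $Z$, let $\mathrm{err}(Z\mid\cdot)=\min_z\Pr(Z=z\mid\cdot)$. We often use *superadditivity*: the divergence of a law from a product law is at least the sum of the divergences of its marginals. In particular, $\sum_lI(Z_l;\Pi)\le I(Z_1,Z_2,\dots;\Pi)$ for independent $Z_l$.

Our lower bounds are continuous in $D$, so it suffices to prove them for schemes of distortion at most $D$.

## IV. First Scheme: Echo Cancellation

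### A. The Scheme

Choose $d<1/2$ with $2d(1-d)=D$, and use BSC($d$) with feedback once per transcript bit. Let $Z_t$ be the noise at time $t$, and set $Z_0=\hat T_0=0$. At time $t$:

1. The speaker holds an estimate $\hat T_{t-1}$ and sends $\phi_t(\hat T_{t-1})$.
2. The listener spoke at time $t-1$, so it knows $Z_{t-1}$ from the feedback. It assumes that this error has come back, removes it, and obtains
$$\hat T_t=\phi_t(\hat T_{t-1})\oplus Z_t\oplus Z_{t-1}.$$

The error $E_t=\hat T_t\oplus T_t$ satisfies $E_t=\sigma_tE_{t-1}\oplus Z_t\oplus Z_{t-1}$. This telescopes to
$$E_t=Z_t\oplus Z_{s(t)-1}.$$
Thus $\Pr(E_t=1)\le2d(1-d)=D$ for every protocol and every $t$. The cost is $1-h(d)$, so Lemma 2 with $n_0\to\infty$ gives the upper bound of Theorem 1. Since $d\ge D/2$, we also get $R(D)\le1-h(D/2)$, which gives the upper bound of Theorem 2.

### B. A Gap at Every Distortion

Let Bob's functions be stuck at independent uniform values. Let all the bits $f_i(0),f_i(1)$ be independent and uniform. For $i\ge2$, let $y$ be the more likely value of $B_{i-1}$ given $\Pi$, and put
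$$p=\mathrm{err}(B_{i-1}\mid\Pi),\qquad q_0=\mathrm{err}(f_i(y)\mid\Pi),\qquad q_1=\mathrm{err}(f_i(y\oplus1)\mid\Pi).$$
Set $q=(1-p)q_0+pq_1$. By Lemma 3, Alice errs on $B_{i-1}$ with probability at least $\mathbb Ep$, and Bob errs on $A_i$ with probability at least $\mathbb Eq$.

Since $p\le1/2$ and $C$ is convex and nonnegative,
$$C(q_0)+C(q_1)\ge\frac{(1-p)C(q_0)+pC(q_1)}{1-p}\ge\frac{C(q)}{1-p}.$$
Superadditivity therefore gives
$$\mathcal I\ge\sum_{i=2}^n\mathbb EF(p,q),\qquad\text{where}\quad F(p,q)=C(p)+\frac{C(q)}{1-p}.$$

By (3), $\sqrt{C(q)}$ is the Euclidean norm of a sequence of nonnegative convex functions of $q\in[0,1/2]$, so it is convex. The function $x^2/z$ is jointly convex for $z>0$ and increasing in $x\ge0$. Hence $F$ is convex on $[0,1/2]^2$. It is also nonincreasing in $q$, so Jensen's inequality yields
$$2R(D)\ge\min_{0\le p\le D}F(p,D).$$

We have $C(D)\le(1-2D)^2\le(1-2D)(1-D)^2$ and $\log\frac{1-D}D\ge1-2D$. Consequently
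$$\partial_pF(D,D)=-\log\frac{1-D}{D}+\frac{C(D)}{(1-D)^2}\le0.$$
By convexity the minimum is $F(D,D)$. This proves Theorem 1. ∎

### C. Optimality at Low Distortion

We now prove the lower bound of Theorem 2. The idea is to charge the savings of *both* parties to Alice's errors. Take
$$f_i(y)=y\oplus a_i,\qquad g_i(x)=\tau_ix\oplus b_i,$$
with all $a_i,\tau_i,b_i$ independent and uniform. Let $D$ be small and $n$ large, and set
$$L=\log(1/D),\qquad K=\lceil\log L\rceil,\qquad\eta=L^{-2}.$$

*Step 1: the two savings.* Given $a$, the pairs $(\tau,b)$ and $(\tau,B^n)$ determine each other. By Lemma 3,
$$H(\tau,b\mid\Pi)=H(\tau,b\mid a,\Pi)\le H(\tau\mid\Pi)+H(B^n\mid a,\Pi).$$
Hence
$$\mathcal I\ge2n+I(\tau;\Pi)-H(a\mid\Pi)-H(B^n\mid a,\Pi).\tag{4}$$

Let $\xi_i$ indicate that $a_i$ differs from its more likely value given $\Pi$, with ties broken in a fixed way. Let $r_j=\mathrm{err}(B_j\mid a,\Pi)$. Bob can estimate $a_1$ by $\hat A_1$, and $a_i$ by $\hat A_i\oplus g_{i-1}(\hat A_{i-1})$, making at most $2nD$ errors on average. Since $\mathbf g$ is independent of $a$ given $\Pi$, the more likely values do at least as well. Together with Alice's distortion constraint, this gives
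$$\mathbb E\sum_i\xi_i\le2nD,\qquad\mathbb E\sum_jr_j\le nD.\tag{5}$$

The two entropies in (4) therefore total at most $nh(2D)+nh(D)\le3nh(D)$. We may assume that $I(\tau;\Pi)\le3nh(D)$, since otherwise $\mathcal I\ge2n$.

*Step 2: bad indices.* Let $W_i=[i-K,i+K]$. Call $i$ *bad* if one of the following holds, and *good* otherwise:

- $W_i\not\subseteq[1,n]$;
- the law of $(\tau_j)_{j\in W_i}$ given $\Pi$ is more than $\eta$ from uniform in total variation;
- $\mathbb E\big[\sum_{j\in W_i}(r_j+\xi_j)\mid\Pi\big]>\eta$.

The set of bad indices is a function of $\Pi$. The windows fall into $2K+1$ families of disjoint windows. By Pinsker's inequality, superadditivity, Markov's inequality and (5), the expected number of bad indices is at most
$$2K+(2K+1)\Big(\frac{3nh(D)}{\eta^2}+\frac{3nD}\eta\Big)\le nDL^6.\tag{6}$$

*Step 3: the price of a cluster.* Call $i$ a *head* if $\xi_i=1$ and $\xi_j=0$ for all $j\ge1$ with $i-K\le j<i$. We claim that every good head satisfies
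$$\sum_{j=i}^{i+K}r_j\ge1-\gamma,\qquad\text{where}\quad\gamma=2^{1-K}+(K+2)\eta=O(1/L).\tag{7}$$

Fix $\Pi$ and $a$. Since $i$ is good, some $a'$ in the support of the posterior of $a$ has $\sum_{j\in W_i}(r'_j+\xi'_j)\le\eta$. Here primes denote quantities computed for $a'$. In particular, $\xi'$ vanishes on $W_i$.

Draw $\mathbf g$ from its posterior, which is the same for $a$ and $a'$, and let $\Delta_j=B_j\oplus B'_j$. For $j\in W_i$,
$$\mathrm{err}(\Delta_j)\le r_j+r'_j,\qquad\Delta_j=\tau_j(\Delta_{j-1}\oplus\xi_j).$$
Let $\Delta^\circ_j$ follow the same recursion, started from $\Delta^\circ_{i-1}=0$. Let $\mathcal E$ be the event that $\tau_l=0$ for some $l\in[i-K,i-1]$. Since $i$ is a head, on $\mathcal E$ we have $\Delta_{i-1}=0$, and so $\Delta_j=\Delta^\circ_j$ for $i\le j\le i+K$.

Suppose first that $\tau$ is uniform on $W_i$. Then $\mathcal E$ has probability $1-2^{-K}$ and is independent of $\Delta^\circ$. The numbers $z_j=\Pr(\Delta^\circ_j=1)$ satisfy $z_i=1/2$ and $z_j\in\{z_{j-1}/2,\,(1-z_{j-1})/2\}$. By induction, $2^{-(j-i+1)}\le z_j\le1/2$.

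The events $\mathcal E\cap\{\Delta_j^\circ=0\}$ and $\mathcal E\cap\{\Delta_j^\circ=1\}$ depend only on $\tau$ restricted to $W_i$. Under the actual posterior we therefore have
$$\mathrm{err}(\Delta_j)\ge(1-2^{-K})\,2^{-(j-i+1)}-\eta.$$
Summing over $i\le j\le i+K$ and using $\sum_{j\in W_i}r'_j\le\eta$ proves (7).

*Step 4: counting.* Let $J$ be the union of the intervals $[i,i+K]\cap[1,n]$ over all $i$ with $\xi_i=1$. By (5), $\mathbb E|J|=O(nD\log L)$. Define
$$nD_1=\mathbb E\sum_{j\in J}r_j,\qquad nD_2=\mathbb E\sum_{j\notin J}r_j,$$
so that $D_1+D_2\le D$. By concavity of $h$,
$$H(B^n\mid a,\Pi)\le\mathbb E\sum_jh(r_j)\le nh(D_2)+\mathbb E|J|.$$

To bound $H(a\mid\Pi)=H(\xi\mid\Pi)$, we describe $\xi$ in three parts.

1. *The good heads.* Their intervals $[i,i+K]$ are disjoint and lie in $J$. By (7), their expected number is at most $nD_1/(1-\gamma)$. This set therefore has entropy at most $nh(D_1/(1-\gamma))\le nh(D_1)/(1-\gamma)$.
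2. *The bad heads.* They form a set of expected size $x\le2nD$, inside a set that is known from $\Pi$ and has expected size $M\le nDL^6$ by (6). By concavity, their conditional entropy is at most $Mh(x/M)\le x\log(eM/x)=O(nD\log L)$.
3. *The remaining bits.* List $\xi_j$ for $j\in J$ in increasing order. Whether $j\in J$ is determined by the heads and the earlier bits of $\xi$. Given the heads, this is a prefix-free description of expected length $\mathbb E|J|$.

The two entropies in (4) thus total at most
$$\frac{n\,(h(D_1)+h(D_2))}{1-\gamma}+O(nD\log L)\le2nh(D/2)+O(nD\log L).$$
Hence $R(D)\ge1-h(D/2)-O(D\log L)$. Since $h(D/2)=\frac12DL+O(D)$, Theorem 2 follows. ∎

## V. Second Scheme: Young and Old Transmissions

At distortion $\frac12-\delta$, echo cancellation costs $\Theta(\delta)$. We do better by treating a transmission according to its distance from the last stuck function.

### A. The Scheme

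Let $m\ge4$ be even, and consider protocols with $m^2$ transcript bits. Call $t$ *young* if $t-s(t)<m$, and *old* otherwise. The parties need not know which is the case.

To send a sign *at bias $\theta$* means to send it over BSC($\frac{1-\theta}2$), whose capacity is at most $\theta^2$ by (3). Put
$$\theta_1=\frac{\sqrt{\log m}}m,\qquad\theta_2=\sqrt{\frac{\log m}m}.$$
For each $t$, the listener forms two estimates $S_t,S'_t\in\{\pm1\}$ of $\chi(T_t)$.

*The estimate for young transmissions.* By (2),
$$\chi(T_t)\,\mathbf 1[t\text{ is young}]=\sum_{s=\max(1,\,t-m+1)}^{t}(1-\sigma_s)\chi(c_s)\prod_{l=s+1}^t\sigma_l\chi(c_l).$$
Write the $s$th term as $u_sv_s$, where $u_s\in\{0,\pm1\}$ collects the factors owned by the speaker and $v_s\in\{0,\pm1\}$ those owned by the listener.

Among the indices $s$ owned by the speaker, at most one has $u_s\ne0$, namely the speaker's last stuck index up to $t$. Similarly, among the indices owned by the listener, at most one has $v_s\ne0$. For every $s$ owned by the speaker, multiply $u_s$ by $\sqrt m$ and divide $v_s$ by $\sqrt m$. The inner product $\langle u,v\rangle$ is unchanged, and now
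$$\|u\|^2\le2m,\qquad\|v\|^2\le2.$$
Using two extra coordinates, one for each party, we make both inequalities equalities without changing $\langle u,v\rangle$.

We next use random hyperplane rounding [14]. The use of such vector factorizations in communication complexity is developed in [15]. For a shared standard Gaussian vector $G$,
$$\mathbb E\big[\operatorname{sgn}\langle G,u\rangle\operatorname{sgn}\langle G,v\rangle\big]=\frac2\pi\arcsin\frac{\langle u,v\rangle}{\|u\|\|v\|}.$$
The speaker sends $\operatorname{sgn}\langle G,u\rangle$ at bias $\theta_1$. The listener multiplies the received sign by $\operatorname{sgn}\langle G,v\rangle$ to get $S_t$. Then $\mathbb E[S_t\chi(T_t)]$ is at least $\theta_1/(\pi\sqrt m)$ if $t$ is young, and is zero if $t$ is old.

*The estimate for old transmissions.* The parties proceed as follows.

1. They draw a shared uniform $t_0\in\{0,m,\dots,m^2-m\}$ and learn $T_{t_0}$ by Lemma 1. Treating all functions after $t_0$ as the identity, this takes a fixed number $O(\log m)$ of noiseless bits.
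2. For each $t\in(t_0,t_0+m]$, each party computes the product of $\sigma_l\chi(c_l)$ over its own indices $l\in(t_0,t]$. A zero product is replaced by a fresh random sign.
3. The speaker sends its sign at bias $\theta_2$. The listener multiplies the received sign by its own sign and by $\chi(T_{t_0})$ to get $S'_t$. For $t$ outside the chosen block, $S'_t$ is a random sign.

Since $m$ is even, the order of speakers does not depend on $t_0$. Inside the chosen block, the correlation is $\theta_2$ if $(t_0,t]$ contains no stuck index, and zero otherwise. The first case always holds when $t$ is old. Thus $\mathbb E[S'_t\chi(T_t)]$ is always nonnegative, and it equals $\theta_2/m$ for old $t$.

*The output.* The listener uses $S_t$ or $S'_t$ with equal probability. For every protocol and every $t$, the error probability is at most $\frac12-\delta_m$, where
$$\delta_m=\frac{\sqrt{\log m}}{4\pi m^{3/2}}.$$
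The capacities of all the channel uses sum to at most $m^2\theta_1^2+m\theta_2^2+O(\log m)=O(\log m)$. Lemma 2 with $n_0=m^2/2$ gives
$$R(\tfrac12-\delta_m)=O(m^{-2}\log m).$$
The largest even $m$ with $\delta_m\ge\delta$ is $\Theta(\delta^{-2/3}\log^{1/3}(1/\delta))$. This proves the upper bound of Theorem 3.

### B. Optimality at High Distortion

Let $f_i(y)=y\oplus a_i$ with independent uniform $a_i$. Fix a large $m$, put $\ell=\ln m$, and let $n$ be a multiple of $m$. Divide the rounds into blocks of length $m$. In block $k$, Bob has one function stuck at zero, at an independent uniform position $s_k$. All his other functions are the identity.

For $i>m$, let $s$ be Bob's last stuck round before $i$. It lies in the block of $i$ or in the preceding one, and $A_i=a_{s+1}\oplus\dots\oplus a_i$. For all pairs $s<i$, define
$$M_{si}=\mathbb E[\chi(a_{s+1}\oplus\dots\oplus a_i)\mid\Pi].$$
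By Lemma 3, Bob's correlation with $A_i$ given $(\mathbf g,\Pi)$ is at most $|M_{si}|$, where $s$ is that stuck round.

Let $U_k$ be the union of blocks $k$ and $k+1$, or block $k$ alone if it is the last. Let $P_k$ be the law of $s_k$ given $\Pi$. For $s$ in block $k$, put
$$\rho_s=\Big(\sum_{i\in U_k,\ i>s}M_{si}^2\Big)^{1/2}.$$
If the distortion is at most $\frac12-\delta$, then summing Bob's correlations and applying Cauchy–Schwarz gives
$$2\delta n\le m+\sqrt{2m}\sum_k\mathbb E\sum_sP_k(s)\rho_s.\tag{8}$$

Let $\alpha_k$ be the divergence from uniform, in nats, of the posterior of $(a_i)_{i\in U_k}$. Let $\beta_k$ be that of $P_k$. Superadditivity, applied separately to odd and even $k$ in the case of $\alpha_k$, gives
$$\sum_k\mathbb E(\alpha_k+\beta_k)\le2\mathcal I.\tag{9}$$

We now fix $\Pi$ and $k$, and drop the subscript $k$. The first lemma is an entropic form of the level-one and level-two inequalities for Boolean functions [16].

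**Lemma 4.** For every $s$ in the block, $\rho_s\le\sqrt{2\alpha}$. Moreover, $\|\rho\|:=(\sum_s\rho_s^2)^{1/2}=O(\sqrt\alpha+\alpha)$.

*Proof.* For $i\in U$, let $x_i=\prod_{l\in U,\,l\le i}\chi(a_l)$. Under the prior these are independent uniform signs, and $M_{si}=\mathbb E[x_sx_i\mid\Pi]$. For fixed $s$, the signs $x_sx_i$ with $i>s$ are also independent and uniform under the prior. Superadditivity and Pinsker's inequality give $\rho_s^2/2\le\alpha$.

For the second claim, assume $\|\rho\|>0$ and let
$$Q=\|\rho\|^{-1}\sum_s\sum_{i\in U,\ i>s}M_{si}x_sx_i.$$
Its posterior mean is $\|\rho\|$. Under the prior, $Q$ is a polynomial of degree two in independent uniform signs, with mean zero and variance one. Bonami's inequality [16, Theorem 9.21] states that such a polynomial satisfies $\mathbb E|Q|^p\le(p-1)^p$ for all $p\ge2$. Hence, under the prior and for $0<\lambda\le1/(2e)$,
$$\mathbb Ee^{\lambda Q}\le1+\sum_{p\ge2}(e\lambda)^p\le1+2e^2\lambda^2.$$
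The variational formula for divergence now gives $\lambda\|\rho\|\le\alpha+2e^2\lambda^2$. Take $\lambda=\min(\sqrt\alpha,1/(2e))$. ∎

**Lemma 5.** For $\ell\ge4$,
$$\sum_sP(s)\rho_s=O\Big(\frac{\alpha+\beta}{\sqrt\ell}+\frac{\sqrt\ell}m\Big).$$

*Proof.* We have $\beta=\frac1m\sum_s\psi(mP(s))$, where $\psi(x)=x\ln x-x+1$. This function is nonnegative and is at least $x(\ln x-1)$. So for $x>e$,
$$P\{s:P(s)>x/m\}\le\frac\beta{\ln x-1}.\tag{10}$$
We split the positions into three classes and apply Lemma 4 to each.

1. *Positions with $P(s)\le e^2/m$.* Over this class, $\sum P(s)^2\le e^2/m$. By Cauchy–Schwarz the contribution is $O((\sqrt\alpha+\alpha)/\sqrt m)$. This suffices, because $\sqrt{\alpha/m}\le\alpha/\sqrt\ell+\sqrt\ell/m$.
2. *Positions with $e^2/m<P(s)\le m^{-1/2}$.* By (10), this class has mass $w\le\min(1,\beta)$, and $\sum P(s)^2\le wm^{-1/2}$. The contribution is $O(m^{-1/4}(\sqrt{\alpha\beta}+\alpha))=O((\alpha+\beta)/\sqrt\ell)$.
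3. *Positions with $P(s)>m^{-1/2}$.* By (10), this class has mass $w\le\min(1,4\beta/\ell)$. The contribution is at most $w\sqrt{2\alpha}\le\sqrt{2\alpha w}\le\sqrt{8\alpha\beta/\ell}=O((\alpha+\beta)/\sqrt\ell)$. ∎

Insert Lemma 5 and (9) into (8), apply Lemma 3, and let $n\to\infty$. For an absolute constant $c_0$ and all $m\ge e^4$, we obtain
$$\delta\le c_0\Big(R(\tfrac12-\delta)\sqrt{\frac m\ell}+\frac{\sqrt\ell}{m^{3/2}}\Big).$$
Choose the smallest such $m$ with $c_0\sqrt\ell/m^{3/2}\le\delta/2$. Then $m=\Theta(\delta^{-2/3}\log^{1/3}(1/\delta))$, and
$$R(\tfrac12-\delta)\ge\frac\delta{2c_0}\sqrt{\frac\ell m}=\Omega\big(\delta^{4/3}\log^{1/3}\tfrac1\delta\big).$$
This proves Theorem 3. ∎

## VI. Extension to Higher Order Models

As in [3], a binary protocol is Markovian of order $k$ if each bit is a function of the preceding $k$ transcript bits. Define $R_k(D)$ for these protocols as we defined $R(D)$, and define $R_\infty(D)$ for all protocols of the form (1). These quantities may depend on $\varepsilon$, since Lemma 2 no longer applies. Lemma 3 remains valid.

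**Theorem 4.** Let $0\le\varepsilon<1/2$.

1. For $k\ge2$ and $0<\delta<1/2$, we have $\delta/3\le R_k(\frac12-\delta)\le2^{k+1}\delta$.
2. For $0<D<1/2$, we have $R_\infty(D)\ge1-2D$, with equality when $\varepsilon=0$.

*Proof of 1.* For the upper bound, the parties use block codes to exchange the $2^k$-bit tables of their functions in the first $\lceil2\delta n\rceil$ rounds. They guess the remaining bits at random.

For the lower bound, give Alice and Bob independent uniform words $x,y\in\{0,1\}^n$. Let $B_i=y_i$, $A_1=0$ and $A_{i+1}=A_i\oplus x_iB_i$. This protocol has order two, and $A_{i+1}$ is the inner product of the prefixes $x^i$ and $y^i$.

Call a prefix of length $i$ *heavy* if its probability given $\Pi$ exceeds $2^{-2i/3}$. After the heavy prefixes are removed, each of the two posterior vectors has Euclidean norm at most $2^{-i/3}$. As in the usual bound for inner products [17], we use that the matrix $(\chi(\langle x^i,y^i\rangle))$ has operator norm $2^{i/2}$. By Lemma 3, Bob's correlation with $A_{i+1}$ is therefore at most
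$$2^{-i/6}+\Pr(x^i\text{ is heavy})+\Pr(y^i\text{ is heavy}).$$

Let $i^*$ be the length of the longest heavy prefix of $x$, or zero if there is none. Given $(\Pi,i^*)$, the word $x$ takes at most $2^{n-i^*/3}$ values. Hence
$$\sum_i\Pr(x^i\text{ is heavy})\le\mathbb Ei^*\le3I(x;\Pi)+3\log(n+1).$$
The same holds for $y$. Summing the correlations gives $2\delta n\le3\mathcal I+O(\log n)$, and Lemma 3 completes the proof.

*Proof of 2.* When $\varepsilon=0$, the parties can run the first $\lceil(1-2D)n\rceil$ rounds and guess the rest.

For the lower bound we may assume that the cost is at most one. Draw all function tables uniformly, and let
$$z_i(w)=\mathbb E[\chi(f_i(w))\mid\Pi,f_1,\dots,f_{i-1}].$$
The chain rule, superadditivity and Pinsker's inequality give $\mathbb E\sum_{i,w}z_i(w)^2\le2I(\mathbf f;\Pi)\le4n$. So the list
$$\mathcal L=\{(i,w):|z_i(w)|>n^{-1/2}\}$$
has expected size at most $4n^2$. It is a function of $(\mathbf f,\Pi)$.

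The prefix $B^{i-1}$ is determined by $\mathbf g$ and $f_1,\dots,f_{i-1}$. By Lemma 3, Bob's correlation with $A_i$ is at most $\mathbb E|z_i(B^{i-1})|$. Let $i^*$ be the largest $i$ with $(i,B^{i-1})\in\mathcal L$, or zero if there is none. Summing the correlations gives
$$n(1-2D)\le\sqrt n+\mathbb Ei^*.$$

Given $\mathbf f$, the word $B^n$ is uniform. Given $(\mathbf f,\Pi)$, it is specified by an element of $\mathcal L$, or a symbol meaning "none", followed by at most $n-i^*+1$ bits. Therefore
$$I(\mathbf g;\Pi)=I(\mathbf g;\Pi\mid\mathbf f)\ge I(B^n;\Pi\mid\mathbf f)\ge\mathbb Ei^*-O(\log n)\ge n(1-2D)-o(n).$$
Exchanging the roles of the parties gives the same bound for $I(\mathbf f;\Pi)$, and Lemma 3 completes the proof. ∎

A small advantage $\delta$ over random guessing thus costs $\Theta(\delta^2)$ for binary protocols with no memory, $\Theta(\delta^{4/3}\log^{1/3}(1/\delta))$ with one bit of memory, and $\Theta(\delta)$ with any larger fixed memory.
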